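\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sym}{\mathrm{Sym}^2}
\newcommand{\SPAN}{\mathrm{Span}}
\newcommand{\wt}{\widetilde}

\begin{document}
\begin{frontmatter}

\title{Every exponentially stable linear switched system has an equivalent realization with a quartic Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Petreczky, Wisniewski and Leth showed that a common quadratic Lyapunov function passes from any realization of a linear switched system to the minimal ones. We ask what happens in higher degree. We prove that every linear switched system with finitely many modes which is exponentially stable under arbitrary switching acquires a sum-of-squares Lyapunov function of degree four once suitable unobservable states are added. This holds in continuous and in discrete time, although minimal realizations are known to need arbitrarily high degree. In discrete time, we also show that square roots of quartic forms on non-minimal realizations certify the $l_2$ gain without conservatism, and we bound the required number of states from above and from below. For convex Lyapunov functions, no fixed degree suffices in either time domain, even when all realizations are allowed.
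\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about how stability certificates for linear switched systems (LSSs) depend on the state-space representation. We begin with an informal account. Consider
\begin{equation}\label{lss}
\Sigma:\quad \delta x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad y(t)=C_{q(t)}x(t),
\end{equation}
where $\delta$ is the derivative or the forward shift, and $q$ is an arbitrary switching signal with values in a finite set.

In their analysis of balanced truncation, Petreczky, Wisniewski and Leth \cite{PWL} proved that if some realization of an input-output map has a common quadratic Lyapunov function, then so does every minimal realization. They proved the same for the linear matrix inequality (LMI) which bounds the $\mathcal L_2$ gain. Redundant states are therefore of no use for quadratic certificates.

Many stable LSSs have no quadratic Lyapunov function, and the usual remedy is a polynomial of higher degree. Such a polynomial always exists, but its degree cannot be bounded, even for two modes in the plane \cite{MBC,AJ,MCS}. These lower bounds concern a fixed realization.

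\medskip\noindent\textbf{Problem formulation}\\
We let the realization vary and ask the following questions.
\begin{enumerate}
\item \textbf{Invariance of the degree}\\
Does minimization preserve the existence of a Lyapunov function of degree at most $d$ when $d>2$? If not, how small can the degree be made by a good choice of realization?
\item \textbf{Estimates of the gain}\\
How well can the $\mathcal L_2$ gain be estimated by certificates of fixed degree?
\item \textbf{Cost of a low degree}\\
How many extra states are needed, and can the certificate be convex?
\end{enumerate}

\noindent\textbf{Contribution of the paper}
\begin{itemize}
\item Degree four always suffices. Every exponentially stable LSS, in continuous or discrete time, is equivalent to an LSS with a quartic Lyapunov function whose positivity and decrease are certified by sums of squares (Theorem~\ref{main}). Thus the invariance found in \cite{PWL} is special to degree two.
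\item For exponentially stable discrete-time LSSs, every number larger than the $\mathcal L_2$ gain is certified, on a suitable realization, by the square root of a quartic form (Theorem~\ref{gain}). We do not prove a continuous-time version of this statement.
\item In discrete time, polynomially many states suffice when the number $D$ of modes and the stability margin are fixed. On the other hand, a system of dimension three may need a constant times $D^{1/5}$ states (Theorem~\ref{size}).
\item Convexity has to be given up. In both time domains, the degree of convex Lyapunov functions remains unbounded when all realizations are allowed (Theorem~\ref{convex}).
\end{itemize}

The idea is to let unobservable states record the recent switching. The enlarged system then has an invariant cone on which a single quadratic form $W$ decreases. The quadratic forms which vanish on this cone make up a vector $g$. This vector obeys a switched linear equation of its own, and that equation is quadratically stable because the record forgets its initial value. The Lyapunov function is $W^2+M|g|^2$ with $M$ large.

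\medskip\noindent\textbf{Related work}\\
Converse theorems with polynomial and sum-of-squares Lyapunov functions appear in \cite{MP,MBC,PJ,AP}. In all of them the degree depends on the system, and \cite{MBC,AJ,MCS} show that on the given state space it must. Our construction uses Lyapunov and storage functions which depend on a finite piece of the switching signal. In discrete time these are due to \cite{BF,LD1,LD2}; see also \cite{AJPR,PEDJ}. To our knowledge, neither the questions above nor a converse theorem of bounded degree have appeared before. A closer comparison is made in \S\ref{other}.

\medskip\noindent\textbf{Outline:}
\S\ref{sys} and \S\ref{stab} contain definitions and known facts. The main theorem is in \S\ref{dep}. The gain is treated in \S\ref{sgain}, and dimension and convexity in \S\ref{cost}. After the comparison in \S\ref{other}, the appendix proves four technical lemmas.

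\medskip\noindent\textbf{Notation:}
We write $|x|$ for the Euclidean norm and $\|A\|$ for the induced norm. A \emph{form} is a real homogeneous polynomial. For polynomials, $f\succeq g$ means that $f-g$ is a sum of squares (SOS). This relation is preserved under multiplication by an SOS polynomial.

The set of modes is $Q=\{1,\dots,D\}$. For a word $v=v_1\cdots v_j$ over $Q$ we put $|v|=j$ and $A_v=A_{v_j}\cdots A_{v_1}$, and likewise for other families of matrices. The empty word gives the identity. If $w\in Q^L$ and $q\in Q$, then $w\cdot q\in Q^L$ is the suffix of length $L$ of the word $wq$.

\section{Linear switched systems}\label{sys}

We use the terminology of \cite{PWL}. An LSS of dimension $n$ is a system \eqref{lss} with $x(t)\in\R^n$ and $u(t)\in\R^m$. In continuous time, switching signals are piecewise constant. The input-output map $Y^\Sigma$ sends $(u,q)$ to the output obtained from $x(0)=0$, and $\Sigma$ is a \emph{realization} of this map.

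Two LSSs are \emph{equivalent} if their input-output maps agree. An LSS is \emph{minimal} if no equivalent LSS has smaller dimension. It is \emph{span-reachable} if the columns of the matrices $A_vB_q$ span its state space. An LSS with $B_q=C_q=I$ is minimal.

\begin{Definition}[Extension]
An LSS $\wt\Sigma$ with state space $Z$ is an \emph{extension} of $\Sigma$ if there is a surjective linear map $\Pi:Z\to\R^n$ such that
\[
\forall q\in Q:\quad \Pi\wt A_q=A_q\Pi,\qquad \Pi\wt B_q=B_q,\qquad \wt C_q=C_q\Pi .
\]
\end{Definition}

If $z$ is a state trajectory of $\wt\Sigma$, then $\Pi z$ is one of $\Sigma$. Hence the two systems are equivalent, and the states in $\ker\Pi$ are unobservable. To construct an extension it suffices to give $\wt A_q$ and $\Pi$, because $\wt B_q$ and $\wt C_q$ can then always be chosen.

\begin{Proposition}[{\cite[Theorem 1 and Procedures 1--3]{PWL}}]\label{real}
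Let $\Sigma$ be minimal and let $\Sigma'$ be equivalent to $\Sigma$. The restriction of $\Sigma'$ to the span of its reachable states is a span-reachable extension of $\Sigma$.
\end{Proposition}

\section{Stability, Lyapunov forms and $\mathcal L_2$ norms}\label{stab}

We call $\Sigma$ \emph{stable} if there are $K\ge1$ and $\alpha>0$ such that $|x(t)|\le Ke^{-\alpha t}|x(0)|$ for $u=0$ and all switching signals. In discrete time, this means that the joint spectral radius $\rho(\Sigma)=\lim_j\max_{|v|=j}\|A_v\|^{1/j}$ is less than one. The $\mathcal L_2$ norm, or gain, is
\[
\|Y^\Sigma\|_{\mathcal L_2}=\sup_q\ \sup_{\|u\|_2=1}\|Y^\Sigma(u,q)\|_2 .
\]

\begin{Definition}[Lyapunov form]
For a form $V$ on the state space, let
\[
\Delta_qV(x)=\begin{cases}\nabla V(x)^TA_qx&\text{(cont.)}\\ V(A_qx)-V(x)&\text{(disc.)}\end{cases}
\]
We call $V$ a \emph{Lyapunov form} if $V$ and all the forms $-\Delta_qV$ are positive definite. If they are also SOS, then $V$ is an \emph{SOS Lyapunov form}. An LSS with a Lyapunov form of degree two is \emph{quadratically stable}.
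\end{Definition}

A Lyapunov form implies stability. Its restriction to an invariant subspace is again a Lyapunov form, and the restriction keeps the SOS property and convexity. The starting point of the paper is the following pair of known results.

\begin{Proposition}\label{known}
In both time domains the following holds.
\begin{enumerate}
\item If an LSS is quadratically stable, then so is every minimal LSS equivalent to it \cite[Theorem 3]{PWL}.
\item For every $d$ there is a stable LSS with $n=D=2$ which has no Lyapunov form of degree at most $d$ (\cite{MBC} in continuous time, \cite[Theorem 1]{AJ} in discrete time).
\end{enumerate}
\end{Proposition}

We shall use one elementary observation twice.

\begin{Lemma}\label{nil}
Let $G_q$, $q\in Q$, be square matrices with $G_v=0$ whenever $|v|=L$. For every $\theta>0$ there is an inner product for which $\|G_q\|\le\theta$ for all $q$.
\end{Lemma}
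\begin{proof}
Take $\sum_{|v|<L}\theta^{-2|v|}|G_v\xi|^2$ as the squared norm of $\xi$.
\end{proof}

\section{Dependence on the state-space representation}\label{dep}

\begin{Theorem}[Quartic converse theorem]\label{main}
Every stable LSS, in continuous or discrete time, has an extension with an SOS Lyapunov form of degree four.
\end{Theorem}

Before the proof, we draw some consequences.

\begin{Corollary}
For a minimal LSS $\Sigma$ the following are equivalent:
\begin{itemize}
\item[(i)] $\Sigma$ is stable;
\item[(ii)] some realization of $Y^\Sigma$ has a Lyapunov form;
\item[(iii)] some span-reachable realization of $Y^\Sigma$ has an SOS Lyapunov form of degree four.
\end{itemize}
\end{Corollary}
\begin{proof}
Theorem~\ref{main} and Proposition~\ref{real} give (i)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii) is trivial. If (ii) holds, then $\Sigma$ has a stable extension by Proposition~\ref{real}. Since $\Pi$ is onto, $\Sigma$ is stable.
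\end{proof}

So, for a stable minimal $\Sigma$, the least degree over all realizations is two if $\Sigma$ is quadratically stable, and four otherwise. The proof of invariance in \cite{PWL} rests on the fact that quadratic stability passes to the dual system, whose matrices are $A_q^T$. In degree four this fails by an unbounded amount.

\begin{Corollary}
In both time domains and for every $d$:
\begin{enumerate}
\item there is a two-mode LSS with a quartic SOS Lyapunov form whose minimal realizations have no Lyapunov form of degree at most $d$;
\item there is a two-mode LSS with a quartic SOS Lyapunov form whose dual has no Lyapunov form of degree at most $d$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Take $A_1,A_2$ from part 2 of Proposition~\ref{known} and put $B_q=C_q=I$. Minimal realizations are isomorphic, so Theorem~\ref{main} gives the first claim.

The dual system is stable as well, since transposition only reverses the order of the switching. Theorem~\ref{main} gives matrices $\wt A_q$ with a quartic SOS Lyapunov form and $\Pi\wt A_q=A_q^T\Pi$. Then $\wt A_q^T\Pi^T=\Pi^TA_q$, and $\Pi^T$ is injective. A Lyapunov form $V$ for the matrices $\wt A_q^T$ thus yields the Lyapunov form $V\circ\Pi^T$ for the matrices $A_q$.
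\end{proof}

The first effect can already be seen in a small example.

\begin{Example}\label{ex}
Let $k\ge3$, and let $R$ be the rotation of the plane by $\pi/k$. Let $e_0,\dots,e_{k-1}$ be the standard basis of $\R^k$, and put
\[
\Pi e_j=R^j(1,0)^T,\qquad \wt Re_j=e_{j+1}\ \ (j<k-1),\qquad \wt Re_{k-1}=-e_0 .
\]
Then $\Pi\wt R=R\Pi$. The norm $\nu(x)=\min\{\|z\|_4\mid\Pi z=x\}$ has dual norm $\|\Pi^Tc\|_{4/3}$, which is not twice differentiable at $c=(0,1)^T$. Hence $\nu$ is not Euclidean, and there are unit vectors $a,b$ with $\nu(a)>\nu(b)$.

Choose $c$ of dual norm one with $c^Ta=\nu(a)$, and $z$ with $\|z\|_4=1$ and $\Pi z=b/\nu(b)$. Put $\wt E=zc^T\Pi$ and $E=\Pi zc^T$. Then $\Pi\wt E=E\Pi$, the map $\wt E$ does not increase $\|\cdot\|_4$, and $|Ea|>1$. For $0<r<1$, the planar discrete-time system with matrices $rR,rE$ therefore has an extension of dimension $k$ with the Lyapunov form $\sum_jz_j^4$.

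For $r$ close to $1$, the planar system has no Lyapunov form of degree less than $2k$. Otherwise a normalized limit would be a nonzero form $f\ge0$ of degree less than $2k$ with $f\circ R\le f$ and $f\circ E\le f$. Since $R^{2k}=I$, we get $f\circ R=f$. On the unit circle, $f$ then contains only frequencies divisible by $2k$, so it is a positive constant there. This contradicts $f(Ea)\le f(a)$.
\end{Example}

\subsection{Invariant cones}

Let $\wt\Sigma$ be an LSS with state space $Z$. Let $\Cone\subseteq Z$ be a set which is invariant under every mode when $u=0$. Put
\[
\Sym Z=\SPAN\{z\otimes z\mid z\in Z\},\qquad \mathcal M=\SPAN\{z\otimes z\mid z\in\Cone\}.
\]
In mode $q$, the tensor $z\otimes z$ evolves linearly, with the matrix
\[
\mathbf A_q=\begin{cases}\wt A_q\otimes I+I\otimes\wt A_q&\text{(cont.)}\\ \wt A_q\otimes\wt A_q&\text{(disc.)}\end{cases}
\]
Both spaces are invariant under $\mathbf A_q$. Let $G_q$ be the induced map on $\Sym Z/\mathcal M$, and let $g(z)$ be the class of $z\otimes z$. Then $\delta g=G_{q(t)}g$ along trajectories with $u=0$. We call this equation the \emph{defect system} of $\Cone$.

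\begin{Lemma}\label{cone}
Assume that
\begin{itemize}
\item[(a)] the defect system of $\Cone$ is quadratically stable, and
\item[(b)] there are positive definite quadratic forms $W$ and $W_q$, $q\in Q$, on $Z$ such that $\Delta_qW=-W_q$ on $\Cone$. In discrete time, assume also that $W_q\le W$.
\end{itemize}
Then $\wt\Sigma$ has an SOS Lyapunov form of degree four.
\end{Lemma}

The form $W$ will be built from the following matrices.

\begin{Lemma}\label{path}
Let $\Sigma$ be stable.
\begin{enumerate}
\item In discrete time, let $L$ be such that $\|A_v\|<1$ whenever $|v|=L+1$. Then there are $P_w>0$, $w\in Q^L$, with
\begin{equation}\label{pd}
\forall w,q:\quad A_q^TP_{w\cdot q}A_q-P_w<0 .
\end{equation}
\item In continuous time, for every sufficiently large $\lambda$ there are $L\ge1$ and $P_w>0$, $w\in Q^L$, with
\begin{equation}\label{pc}
\forall w,q:\quad A_q^TP_w+P_wA_q+\lambda(P_{w\cdot q}-P_w)<0 .
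\end{equation}
\end{enumerate}
\end{Lemma}

Lemmas~\ref{cone} and~\ref{path} are proved in \ref{app}.

\subsection{Construction of the extension}

Given $L$, let $\mathcal H$ be the Euclidean space with orthonormal basis $e_w$, $w\in Q^L$. For $\pi=\sum_w\pi_we_w$ put $\ell(\pi)=\sum_w\pi_w$, and define linear maps by $S_qe_w=e_{w\cdot q}$. Then
\begin{equation}\label{forget}
\ell\circ S_q=\ell,\qquad S_v\pi=\ell(\pi)e_v\quad\text{whenever }|v|=L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Discrete time.}
By stability, there is an $L$ as in Lemma~\ref{path}. Take the corresponding $P_w$ and set
\[
Z=\mathcal H\otimes\R^n,\qquad \wt A_q=S_q\otimes A_q,\qquad \Pi=\ell\otimes I .
\]
By \eqref{forget} this defines an extension. The set $\Cone=\{e_w\otimes x\mid w\in Q^L,\ x\in\R^n\}$ is invariant.

For $|v|=L$ and any $z$ we have $\wt A_vz=e_v\otimes A_v\Pi z\in\Cone$, and so $G_vg(z)=0$. The vectors $g(z)$ span the state space of the defect system. Hence $G_v=0$, and Lemma~\ref{nil} gives condition (a) of Lemma~\ref{cone}.

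Write $z=\sum_we_w\otimes z_w$. By \eqref{pd}, condition (b) holds for
\[
W(z)=\sum_wz_w^TP_wz_w,\qquad W_q(z)=\sum_wz_w^T(P_w-A_q^TP_{w\cdot q}A_q)z_w .
\]

\textbf{Continuous time.}
Let $a=\max_q\|A_q\|$. Fix $\lambda\ge4a+2$, $L$ and $P_w$ as in Lemma~\ref{path}, and put $M_q=\lambda(S_q-I)$. The record $\pi$ will follow $\dot\pi=M_q\pi$. It no longer stays on the coordinate axes, and for this reason we store a tensor power of it.

On $\mathcal H^{\otimes j}$, let $M_q^{[j]}$ be the sum of the $j$ maps which apply $M_q$ to one factor. For an integer $k\ge1$, to be chosen below, set
\[
Z=\mathcal H^{\otimes k}\otimes\R^n,\qquad \wt A_q=M_q^{[k]}\otimes I+I\otimes A_q,\qquad \Pi=\ell^{\otimes k}\otimes I .
\]
Since $\ell\circ M_q=0$, this defines an extension. If
\begin{equation}\label{flow}
\dot\pi=M_q\pi,\qquad \dot x=A_qx,
\end{equation}
then $z=\pi^{\otimes k}\otimes x$ satisfies $\dot z=\wt A_qz$. Hence $\Cone=\{\pi^{\otimes k}\otimes x\mid\pi\in\mathcal H,\ x\in\R^n\}$ is invariant. We need two more facts, which are proved in \ref{app}.

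\begin{Lemma}\label{defect}
For every $k$, the defect system of $\Cone$ is quadratically stable.
\end{Lemma}

\begin{Lemma}\label{poly}
For $k$ large enough there are $c>0$ and a polynomial $\Phi(\pi,x)$, homogeneous of degree $2k$ in $\pi$ and of degree $2$ in $x$, such that
\[
\Phi\succeq c|\pi|^{2k}|x|^2,\qquad -\Phi_q\succeq c|\pi|^{2k}|x|^2\quad(q\in Q),
\]
where $\Phi_q$ is the derivative of $\Phi$ along \eqref{flow}.
\end{Lemma}

Fix such a $k$. If a sum of squares is homogeneous of degree $2k$ in $\pi$ and $2$ in $x$, then each squared polynomial is homogeneous of degree $k$ in $\pi$ and $1$ in $x$. Such a polynomial is a linear function of $z=\pi^{\otimes k}\otimes x$. Moreover, $|z|^2=|\pi|^{2k}|x|^2$. Therefore
\[
\Phi(\pi,x)=W(\pi^{\otimes k}\otimes x),\qquad -\Phi_q(\pi,x)=W_q(\pi^{\otimes k}\otimes x),
\]
where each of $W$ and $W_q$ is $c|z|^2$ plus a sum of squares of linear forms on $Z$. These forms are positive definite, and differentiation along \eqref{flow} gives $\Delta_qW=-W_q$ on $\Cone$. Lemma~\ref{cone} completes the proof.
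\end{proof}

\section{Estimates of the $\mathcal L_2$ norm}\label{sgain}

In this section time is discrete. For an LSS $\wt\Sigma$ and a positive definite quartic form $V$, consider the condition
\begin{equation}\label{diss}
\sqrt{V(\wt A_qz+\wt B_qu)}-\sqrt{V(z)}+|\wt C_qz|^2-\gamma^2|u|^2<0
\end{equation}
for all $q$ and all $(z,u)\ne0$. Summing along trajectories shows that it implies $\|Y^{\wt\Sigma}\|_{\mathcal L_2}\le\gamma$.

For $V=(z^TPz)^2$, condition \eqref{diss} is the LMI of \cite{PWL}. That LMI is infeasible for every $\gamma$ and every realization unless the minimal realizations are quadratically stable. General quartic forms remove all conservatism.

\begin{Theorem}\label{gain}
Let $\Sigma$ be a stable discrete-time LSS and let $\gamma>\|Y^\Sigma\|_{\mathcal L_2}$. Then \eqref{diss} holds for some equivalent LSS $\wt\Sigma$ and some positive definite SOS quartic form $V$.
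\end{Theorem}

\begin{proof}
\textbf{Step 1: storage functions indexed by words.}
For small $\varepsilon>0$, stability implies that the system with the enlarged output $(C_qx,\sqrt\varepsilon x)$ has a gain $\gamma_1$ with $\gamma_1^2<\gamma^2-\varepsilon$. From any initial state, this output has norm at most $\gamma_1\|u\|_2+c_1|x(0)|$, for a constant $c_1$. Put
\[
s_q(x,u)=(\gamma^2-\varepsilon)|u|^2-|C_qx|^2 .
\]
For a word $v$, let $H_v(x)$ be the supremum over inputs of
\[
\sum_{i=1}^{|v|}\bigl(\varepsilon|x_i|^2-s_{v_i}(x_i,u_i)\bigr),\qquad x_1=x,\quad x_{i+1}=A_{v_i}x_i+B_{v_i}u_i .
\]
The preceding bound gives $0\le H_v(x)\le c|x|^2$, with $c>0$ independent of $v$. As a finite partial supremum of a quadratic form, $H_v$ is a quadratic form. By its definition,
\begin{equation}\label{dp}
H_{qv}(x)\ge\varepsilon|x|^2-s_q(x,u)+H_v(A_qx+B_qu).
\end{equation}
Fix an integer $L\ge2c/\varepsilon$. For $w\in Q^L$ put $X_w=\frac1L\sum_{j=0}^{L-1}H_{w_1\cdots w_j}$. Average \eqref{dp} over the $L$ nonempty prefixes of $w$. The left-hand side becomes $X_w+H_w/L$, and the last term becomes $X_{w\cdot q}$, for any $q$. Hence
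\begin{equation}\label{X}
X_{w\cdot q}(A_{w_1}x+B_{w_1}u)-X_w(x)\le s_{w_1}(x,u)-\tfrac\varepsilon2|x|^2 .
\end{equation}

\textbf{Step 2: the realization.}
The state $z$ consists of blocks $\xi_w\in\R^n$, $|w|=L$, and $\eta_v\in\R^m$, $1\le|v|\le L$. We call $w$ and $v$ the labels of these blocks. In mode $q$, the next state $z^+=\wt A_qz+\wt B_qu$ is given by
\[
\eta_q^+=u,\qquad \eta_{vq}^+=\eta_v\ \ (1\le|v|<L),\qquad
\xi_{w'}^+=\sum_{w:\ w\cdot q=w'}(A_{w_1}\xi_w+B_{w_1}\eta_w).
\]
Blocks of $z^+$ whose label does not end in $q$ are zero. Put
\[
\Pi z=\sum_wA_w\xi_w+\sum_vA_{v_2\cdots v_{|v|}}B_{v_1}\eta_v,\qquad \wt C_q=C_q\Pi .
\]
Then $\Pi z^+=A_q\Pi z+B_qu$, so $\wt\Sigma$ is equivalent to $\Sigma$.

For $w\in Q^L$, let $Z_w$ be the coordinate subspace formed by the blocks whose labels are suffixes of $w$. Let $\Cone=\bigcup_wZ_w$. If $z\in Z_w$, then $z^+\in Z_{w\cdot q}$ for every $u$. After $L$ steps with $u=0$, every state lies in $\Cone$ and has all $\eta$-blocks equal to zero. From then on its only possibly nonzero block follows a trajectory of $\Sigma$, so the state tends to zero.

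\textbf{Step 3: a quadratic storage function on $\Cone$.}
For $z\in Z_w$ put $u_i=\eta_{w_i\cdots w_L}$, $x_1=\xi_w$ and $x_{i+1}=A_{w_i}x_i+B_{w_i}u_i$. Then $x_{L+1}=\Pi z$. Define
\[
W_w(z)=X_w(x_1)+\sum_{i=1}^Ls_{w_i}(x_i,u_i)+\frac{\varepsilon}{2L}\sum_{i=1}^Li|u_i|^2 .
\]
If $z\in Z_w\cap Z_{w'}$ with $w\ne w'$, then $x_1=0$ and all inputs before the common suffix vanish. Hence $W_w(z)=W_{w'}(z)$. A monomial therefore has the same coefficient in all the forms $W_w$ whose variables include it, and there is one quadratic form $W$ which equals $W_w$ on every $Z_w$.

The passage from $z$ to $z^+$ replaces $(x_1;u_1,\dots,u_L)$ by $(x_2;u_2,\dots,u_L,u)$. Thus \eqref{X} gives, for $z\in\Cone$,
\begin{equation}\label{Wdiss}
W(z^+)-W(z)+|\wt C_qz|^2-\gamma^2|u|^2\le-\frac{\varepsilon}{2L}\bigl(|z|^2+|u|^2\bigr).
\end{equation}
Summing \eqref{Wdiss} along a trajectory with $u=0$ shows that $W>0$ on $\Cone\setminus\{0\}$.

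\textbf{Step 4: states outside $\Cone$.}
Let $g(z)$ be the vector of all quadratic monomials which vanish on $\Cone$. These are the products of two coordinates neither of whose labels is a suffix of the other. If $g(z)=0$, then the labels of the nonzero blocks of $z$ are all suffixes of the longest one, and so $z\in\Cone$.

The input enters $z^+$ only through the block with label $q$, and $q$ is a suffix of the label of every nonzero block of $z^+$. Hence $g(z^+)$ does not depend on $u$. Its entries are quadratic forms in $z$ which vanish on every $Z_w$, so $g(z^+)=G_qg(z)$ for some matrix $G_q$. The vectors $g(z)$ span the whole space, so Step 2 gives $G_v=0$ for $|v|=L$.

By \eqref{Wdiss} and the positivity of $W$ on $\Cone$, there is $\theta\in(0,\frac12)$ such that
\[
\Psi_q(z,u)=|W(z^+)|-\sqrt{1-4\theta^2}\,|W(z)|+|\wt C_qz|^2-\gamma^2|u|^2
\]
is negative whenever $z\in\Cone$ and $(z,u)\ne0$. Measure $g$ in the norm given by Lemma~\ref{nil} for this $\theta$, and put $V=W^2+M^2|g|^2$ with $M>0$. This quartic form is SOS and positive definite. The triangle and Cauchy--Schwarz inequalities give
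\begin{align*}
\sqrt{V(z^+)}&\le|W(z^+)|+\theta M|g(z)|,\\
\sqrt{V(z)}&\ge\sqrt{1-4\theta^2}\,|W(z)|+2\theta M|g(z)| .
\end{align*}
So the left-hand side of \eqref{diss} is at most $\Psi_q(z,u)-\theta M|g(z)|$. On the compact part of the unit sphere where $\Psi_q\ge0$, the function $|g|$ is bounded away from zero. Hence \eqref{diss} holds on the unit sphere for large $M$, and it holds everywhere by homogeneity.
\end{proof}

\section{Dimension and convexity}\label{cost}

For a stable LSS, let $N(\Sigma)$ be the least dimension of an equivalent LSS with a quartic Lyapunov form.

\begin{Theorem}[Number of states]\label{size}
Let time be discrete.
\begin{enumerate}
\item If $\rho(\Sigma)\le r$ with $0<r<1$, then the extension in Theorem~\ref{main} can be chosen of dimension at most $n^{1+\ln D/(2\ln(1/r))}$.
\item There is an absolute constant $c>0$ such that minimal stable LSSs with $N(\Sigma)\ge cD^{1/5}$ exist in each of the following cases:
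\begin{itemize}
\item $n=3$ and $D$ is arbitrary;
\item $n\ge3$ is arbitrary, $D=\lfloor e^{(n-1)/64}\rfloor$ and $\rho(\Sigma)\le\frac12$.
\end{itemize}
\end{enumerate}
\end{Theorem}

\begin{proof}
\textbf{Part 1.}
Let $L=\lfloor\ln n/(2\ln(1/r))\rfloor$. Then $\sqrt n\,r_1^{L+1}<1$ for some $r_1>r$. There is a norm in which every $A_q$ has norm at most $r_1$ \cite{Jungers}. By John's ellipsoid theorem, there are then coordinates in which $\|A_v\|\le\sqrt n\,r_1^{|v|}$ for all $v$. So Lemma~\ref{path} applies with this $L$, and the extension has dimension $nD^L$, which is at most the stated number.

\textbf{Part 2.}
Let $b_0,b_1,\dots,b_D\in\R^n$ be unit vectors, with $b_0$ orthogonal to the others and $|b_i^Tb_j|\le\mu<1$ for $i\ne j$. For $n=3$, take $D$ distinct lines in a plane. In the second case we can take $\mu=\frac14$. Indeed, by Hoeffding's inequality, two normalized random sign vectors in $\R^{n-1}$ violate this bound with probability at most $2e^{-(n-1)/32}$, and there are fewer than $D^2/2$ pairs.

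For $J\subseteq Q$, define $\Sigma_J$ by $B_q=C_q=I$ and
\[
A_i=b_ib_0^T\quad(i\in J),\qquad A_j=b_0b_j^T\quad(j\notin J).
\]
A nonzero product must alternate between the two kinds of modes, and $\|A_jA_i\|\le\mu$ for $i\in J$, $j\notin J$. Hence $\rho(\Sigma_J)\le\sqrt\mu$. It suffices to show that $N=\max_JN(\Sigma_J)$ is at least $cD^{1/5}$.

By Proposition~\ref{real}, each $\Sigma_J$ has an extension of dimension at most $N$ with a quartic Lyapunov form $V_J$. Use coordinates $(x,y)$ with $\Pi(x,y)=x$. After adding fourth powers of new variables, we may assume that $y\in\R^{N-n}$. The function $\bar V_J(x)=\min_yV_J(x,y)$ satisfies $\bar V_J(A_qx)<\bar V_J(x)$ for $x\ne0$. With the normalization $\bar V_J(b_0)=1$, this gives
\[
\bar V_J(b_i)<1\quad(i\in J),\qquad \bar V_J(b_j)>1\quad(j\notin J).
\]
For any quartic form $V$ on $\R^N$, put $V^{(i)}(t,y)=V(tb_i,y)-t^4$. This is a quartic form in $s=N-n+1$ variables. The form $V_J^{(i)}$ takes a negative value if $i\in J$, and it is positive definite if $i\notin J$. Both properties survive small perturbations of $V_J$.

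The discriminant of quartic forms in $s$ variables is a nonzero polynomial of degree $s3^{s-1}$ in the coefficients, and it vanishes at every form with a nonzero critical point \cite[Chapter 13]{GKZ}. In particular, it vanishes on the boundary of the set of positive definite forms. Each map $V\mapsto V^{(i)}$ is affine and onto. Hence
\[
\Theta(V)=\prod_{i=1}^D\mathrm{Disc}(V^{(i)})
\]
is a nonzero polynomial of degree $d\le DN3^{N-1}$ in $\kappa=\binom{N+3}4<N^4$ variables.

On a connected component of $\{\Theta\ne0\}$, the set of $i$ for which $V^{(i)}$ is positive definite is constant. Perturbing the forms $V_J$, we find at least $2^D$ components. The set $\{\Theta\ne0\}$ is homeomorphic to the hypersurface $\tau\Theta(V)=1$ in $\R^{\kappa+1}$. By Milnor's theorem \cite{Milnor}, this hypersurface has at most $(d+1)(2d+1)^\kappa$ components. Since $2d+1\le8^ND$, we obtain
\[
D\le N^4(3N+\log_2D).
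\]
So either $D\le4N^5$, or $D\le4(\log_2D)^5$. The second case holds for only finitely many $D$, and these are covered by decreasing $c$.
\end{proof}

In Example~\ref{ex}, the quartic Lyapunov form is convex. In general this cannot be achieved, in degree four or in any other fixed degree.

\begin{Theorem}[Convex forms]\label{convex}
In both time domains and for every $d$, there is a minimal stable LSS with $n=D=2$ such that no equivalent LSS has a convex Lyapunov form of degree at most $d$.
\end{Theorem}

\begin{proof}
The matrices
\[
E_1=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad E_2=\begin{bmatrix}0&0\\-1&1\end{bmatrix}
\]
are idempotent and do not increase the norm $\|x\|_1=|x_1|+|x_2|$. Let $0<\varepsilon<1$ and $B_q=C_q=I$. In discrete time put $A_q=(1-\varepsilon)E_q$. In continuous time put $A_q=E_q-(1+\varepsilon)I$, so that
\begin{equation}\label{expE}
e^{tA_q}=e^{-\varepsilon t}\bigl((1-e^{-t})E_q+e^{-t}I\bigr).
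\end{equation}
These systems are minimal and stable. Suppose that the theorem fails. By Proposition~\ref{real}, along a sequence $\varepsilon\to0$ they have extensions with convex Lyapunov forms $V$ of one fixed degree $d'$.

The function $V^{1/d'}$ is a norm. The quotient norm $\nu(x)=\min_{\Pi z=x}V(z)^{1/d'}$ does not increase along trajectories with $u=0$. Therefore $\nu(E_qx)\le\beta\nu(x)$, where $\beta\ge1$ and $\beta\to1$ as $\varepsilon\to0$. In continuous time this follows from \eqref{expE} with $t=\varepsilon^{-1/2}$.

Scale $V$ so that $\nu(e_1)=1$. From $E_1e_2=e_1$ and $E_2e_1=-e_2$ we get $\beta^{-1}\le\nu(e_2)\le\beta$. Consequently,
\[
\nu(x)\ge\beta^{-2}\max\{|x_1+x_2|,|x_2-x_1|\}=\beta^{-2}\|x\|_1 .
\]
Choose $z_i$ with $\Pi z_i=e_i$ and $V(z_i)^{1/d'}=\nu(e_i)$. Then
\[
\beta^{-2}\|x\|_1\le V(x_1z_1+x_2z_2)^{1/d'}\le\beta\|x\|_1 .
\]
So $\|x\|_1^{d'}$ is a limit of binary forms of degree $d'$, and hence is such a form. This is impossible, because it equals $(x_1+x_2)^{d'}$ on a quadrant but does not vanish at $(1,-1)$.
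\end{proof}

\section{Relationship with other work}\label{other}

The closest predecessor of Theorem~\ref{main} is the criterion of Molchanov and Pyatnitskiy \cite{MP}. Applied to the dual system, it gives every stable LSS an extension on which the $1$-norm is a Lyapunov function. That function is convex and not smooth, and Theorem~\ref{convex} shows that convex forms of bounded degree cannot take its place.

The lifting $x\mapsto x^{\otimes k}$ of \cite{PJ,AKCF} turns Lyapunov forms of high degree into quadratic ones. It is nonlinear in $x$, and it does not produce a realization of the same input-output map. We take tensor powers of the record $\pi$ only, so that $x$ remains a linear function of the new state.

Several ingredients are borrowed. The discrete-time part of Lemma~\ref{path} is known \cite{BF,LD1}, and so is the estimate of $L$ by John's theorem \cite{AJPR}. Step 1 of the proof of Theorem~\ref{gain} is a version of the path-dependent storage functions of \cite{LD2,PEDJ}. Kronecker products with the matrices of an automaton are used in \cite{Koz} to encode constrained switching. The certificates in \cite{BF,LD1,LD2,AJPR,PEDJ} are families of quadratic forms indexed by words or by nodes of a graph. What we add is the conversion of such a family into one quartic form, valid on the whole state space of an equivalent system, and the construction in continuous time.

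Up to coordinates and signs, the pair in Theorem~\ref{convex} is that of Ando and Shih \cite{AS}. In discrete time, Parrilo and Jadbabaie \cite{PJ} found a non-convex quartic Lyapunov form for it, which can be read as an instance of $W^2+M|g|^2$. Ahmadi and Jungers \cite{AJconv} proved that its convex Lyapunov forms on the plane have unbounded degree. Example~\ref{ex} adapts the combination of a rotation with a rank-one map from \cite{LW,AJ}. The counting method in Theorem~\ref{size} goes back to Warren \cite{Warren}.

Our extensions are large, and we do not claim that they give a faster stability test. We also leave open whether Theorem~\ref{gain} holds in continuous time. The proof above uses a nonlinear cone which contains all reachable states. In continuous time the reachable set is a linear subspace, so the argument does not carry over directly.

\appendix
\section{Technical proofs}\label{app}

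\begin{proof}[Proof of Lemma~\ref{cone}]
By (a), there is an inner product whose squared norm is a Lyapunov form of the defect system. Put $\Gamma(z)=|g(z)|^2$ in this norm. A positive semi-definite quadratic form in $g(z)$ is an SOS quartic form in $z$. Hence $\Gamma\succeq0$, and $-\Delta_q\Gamma\succeq c_1\Gamma$ for some $c_1>0$ and all $q$.

The quadratic form $h_q=\Delta_qW+W_q$ is a linear function of $z\otimes z$. By (b) this function vanishes on $\mathcal M$, so $h_q$ is a linear function of $g(z)$. Thus $c_2\Gamma\succeq h_q^2$ for some $c_2$ and all $q$.

Let $\eta>0$. In continuous time,
\[
-\Delta_q(W^2)=2W(W_q-h_q)\succeq W(2W_q-\eta W)-\eta^{-1}h_q^2 .
\]
In discrete time, put $U_q=W-W_q\ge0$. Then
\begin{align*}
-\Delta_q(W^2)&=W^2-(U_q+h_q)^2\\
&\succeq\bigl(W-\sqrt{1+\eta}\,U_q\bigr)\bigl(W+\sqrt{1+\eta}\,U_q\bigr)-(1+\eta^{-1})h_q^2 .
\end{align*}
For small $\eta$, the first term on the right is in both cases a product of two positive definite quadratic forms. Such a product is SOS and positive definite. So $V=W^2+M\Gamma$ is an SOS Lyapunov form as soon as $Mc_1\ge(1+\eta^{-1})c_2$.
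\end{proof}

\begin{proof}[Proof of Lemma~\ref{path}]
Let $w[j]$ denote the suffix of $w$ of length $j$. For matrices $E_q$ and $h>0$, put
\[
X_w=h\sum_{j=0}^LE_{w[j]}E_{w[j]}^T>0,\qquad P_w=X_w^{-1}.
\]
Comparing the terms of the two sums gives
\begin{equation}\label{tele}
X_{w\cdot q}=E_qX_wE_q^T+h\,(I-E_{wq}E_{wq}^T).
\end{equation}

\textbf{Discrete time.}
Take $E_q=A_q$ and $h=1$. By \eqref{tele}, $X_{w\cdot q}>A_qX_wA_q^T$. This says that $\|X_{w\cdot q}^{-1/2}A_qX_w^{1/2}\|<1$, which is equivalent to \eqref{pd}.

\textbf{Continuous time.}
Fix $\tau>0$ with $K^2e^{-2\alpha\tau}\le\frac12$. Take $h=1/\lambda\le1$, $E_q=e^{hA_q}$ and $L=\lceil\tau/h\rceil$. Then $\|E_{wq}\|^2\le\frac12$. With $a=\max_q\|A_q\|$, we also have the bounds
\[
\tau e^{-2a(\tau+1)}I\le X_w\le(\tau+2)K^2I,
\]
which do not depend on $h$ or $w$. Hence \eqref{tele} gives, uniformly in $w$ and $q$,
\[
P_{w\cdot q}\le\bigl(E_qX_wE_q^T+\tfrac h2I\bigr)^{-1}
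=P_w-h\bigl(A_q^TP_w+P_wA_q+\tfrac12P_w^2\bigr)+O(h^2).
\]
The left-hand side of \eqref{pc} is therefore at most $-\frac12P_w^2+O(h)$. This is negative definite for small $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{defect}]
Let $K_j$ be the span of the vectors $S_v\pi$ with $|v|=j$ and $\pi\in\ker\ell$. By \eqref{forget},
\[
\ker\ell=K_0\supseteq K_1\supseteq\dots\supseteq K_L=0,\qquad S_qK_j\subseteq K_{j+1}.
\]
Take a vector $b$ with $\ell(b)=1$, followed by a basis of $\ker\ell$ adapted to this chain. In this basis every $M_q$ is lower triangular with diagonal $(0,-\lambda,\dots,-\lambda)$.

In the lexicographically ordered tensor basis, every $M_q^{[2k]}$ is lower triangular too. The invariant subspace $\ker\ell^{\otimes2k}$ is spanned by all basis tensors other than $b^{\otimes2k}$, and on it the diagonal entries are at most $-\lambda$. Rescale these basis tensors by successive powers of a suitable constant, so that the strictly triangular parts have norm at most $\lambda/2$ for all $q$. Declare the rescaled basis orthonormal. Then
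\[
\langle\zeta,M_q^{[2k]}\zeta\rangle\le-\tfrac\lambda2|\zeta|^2,\qquad\zeta\in\ker\ell^{\otimes2k}.
\]

After the factors are reordered, $\mathcal E=\ker(\Pi\otimes\Pi)$ equals $\ker\ell^{\otimes2k}\otimes(\R^n\otimes\R^n)$, and
\[
\mathbf A_q=M_q^{[2k]}\otimes I+I\otimes(A_q\otimes I+I\otimes A_q).
\]
For the product inner product on $\mathcal E$ we thus have
\begin{equation}\label{contr}
\langle\zeta,\mathbf A_q\zeta\rangle\le\bigl(-\tfrac\lambda2+2a\bigr)|\zeta|^2\le-|\zeta|^2 .
\end{equation}

Let $\mathcal E_s=\mathcal E\cap\Sym Z$. For any $z\in Z$, the point $z'=b^{\otimes k}\otimes\Pi z$ lies in $\Cone$, and $z\otimes z-z'\otimes z'\in\mathcal E_s$. So $\Sym Z=\mathcal M+\mathcal E_s$, and the defect system is isomorphic to the system induced on $\mathcal E_s/(\mathcal E_s\cap\mathcal M)$. Identify this quotient with the orthogonal complement of $\mathcal E_s\cap\mathcal M$ in $\mathcal E_s$. The induced maps are the compressions of the $\mathbf A_q$ to this complement, so they satisfy \eqref{contr}.
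\end{proof}

\begin{proof}[Proof of Lemma~\ref{poly}]
For vectors $\xi,\eta$, put $r=|\xi|^2$ and $s=|\eta|^2$. We have the identity
\begin{equation}\label{grad}
\begin{split}
|\eta|^{2k}&-|\xi|^{2k}-2k|\xi|^{2k-2}\xi^T(\eta-\xi)\\
&=kr^{k-1}|\eta-\xi|^2+(s-r)^2\sum_{j=0}^{k-2}(j+1)r^js^{k-2-j},
\end{split}
\end{equation}
whose right-hand side is SOS. Write $\ell$ for $\ell(\pi)$, and define
\[
F(\pi)=|\pi|^{2k}+\sum_w(\ell-\pi_w)^{2k},\qquad
\varphi(\pi)=\sum_{|v|<L}2^{|v|}F(S_v\pi).
\]
Then $\varphi\succeq F\succeq|\pi|^{2k}$.

Consider $\varphi(S_q\pi)=\sum_{|v|<L}2^{|v|}F(S_{qv}\pi)$. The terms with $|v|<L-1$ are halves of distinct terms of $\varphi(\pi)$. By \eqref{forget}, each term with $|v|=L-1$ equals $2^{L-1}D^L\ell^{2k}$. Hence
\[
\varphi(S_q\pi)\preceq\tfrac12\varphi(\pi)+\kappa\ell^{2k},\qquad\kappa=(2D)^{L-1}D^L .
\]
It is essential that $\kappa$ does not depend on $k$. Since $\varphi$ is a positive combination of $2k$-th powers of Euclidean norms of linear images of $\pi$, identity \eqref{grad} gives
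\begin{equation}\label{phidot}
\nabla\varphi(\pi)^TM_q\pi\preceq\lambda\bigl(\varphi(S_q\pi)-\varphi(\pi)\bigr)\preceq-\tfrac\lambda2\varphi+\lambda\kappa\ell^{2k}.
\end{equation}

Let $-R_{w,q}$ be the left-hand side of \eqref{pc}. Multiplying all $P_w$ by a common constant, we may assume that all the matrices $P_w$ and $R_{w,q}$ lie between $I$ and $\beta I$, for some $\beta$. Put $\varepsilon=1/(\lambda\kappa)$, and let $k\ge\beta/\varepsilon$.

Identity \eqref{grad} with the scalars $\xi=\ell$ and $\eta=\ell-\pi_w$ shows that
\[
\ell^{2k-1}\pi_w\succeq-\frac1{2k}(\ell-\pi_w)^{2k}.
\]
Let $H_w$ be any symmetric matrices with $I\le H_w\le\beta I$. Multiply the last relation by $x^T(H_w-I)x$ and sum over $w$. Since $\sum_w(\ell-\pi_w)^{2k}\preceq\varphi$ and $\beta/(2k)\le\varepsilon/2$, we obtain
\begin{equation}\label{pos}
\ell^{2k-1}\sum_w\pi_w\,x^TH_wx\succeq\bigl(\ell^{2k}-\tfrac\varepsilon2\varphi\bigr)|x|^2 .
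\end{equation}

Now define
\[
\Phi(\pi,x)=\ell^{2k-1}\sum_w\pi_w\,x^TP_wx+\varepsilon\varphi(\pi)|x|^2 .
\]
By \eqref{pos}, $\Phi\succeq\frac\varepsilon2\varphi|x|^2$. Along \eqref{flow}, $\ell$ is constant and the derivative of $\sum_w\pi_wP_w$ is $\lambda\sum_w\pi_w(P_{w\cdot q}-P_w)$. Hence \eqref{phidot} and \eqref{pos} give
\begin{align*}
-\Phi_q&=\ell^{2k-1}\sum_w\pi_w\,x^TR_{w,q}x-\varepsilon\,(\nabla\varphi^TM_q\pi)\,|x|^2-2\varepsilon\varphi\,x^TA_qx\\
&\succeq\Bigl((1-\varepsilon\lambda\kappa)\ell^{2k}+\varepsilon\bigl(\tfrac\lambda2-2a-\tfrac12\bigr)\varphi\Bigr)|x|^2
\ \succeq\ \tfrac\varepsilon2\varphi|x|^2 ,
\end{align*}
where the last step uses $\varepsilon\lambda\kappa=1$ and $\lambda\ge4a+2$. The lemma follows with $c=\varepsilon/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PWL} M. Petreczky, R. Wisniewski, J. Leth, Balanced truncation for linear switched systems, arXiv:1302.0221 (2013).
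\bibitem{MBC} P. Mason, U. Boscain, Y. Chitour, Common polynomial Lyapunov functions for linear switched systems, SIAM J. Control Optim. 45 (2006).
\bibitem{AJ} A. A. Ahmadi, R. M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, arXiv:1504.03761 (2015).
\bibitem{MCS} P. Mason, Y. Chitour, M. Sigalotti, On universal classes of Lyapunov functions for linear switched systems, arXiv:2208.09179 (2022).
\bibitem{MP} A. P. Molchanov, Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, Systems Control Lett. 13 (1989).
\bibitem{PJ} P. A. Parrilo, A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, Linear Algebra Appl. 428 (2008).
\bibitem{AP} A. A. Ahmadi, P. A. Parrilo, Sum of squares certificates for stability of planar, homogeneous, and switched systems, arXiv:1801.00070.
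\bibitem{BF} P.-A. Bliman, G. Ferrari-Trecate, Stability analysis of discrete-time switched systems through Lyapunov functions with nonminimal state, IFAC Proceedings Volumes 36 (2003).
\bibitem{LD1} J.-W. Lee, G. E. Dullerud, Uniform stabilization of discrete-time switched and Markovian jump linear systems, Automatica 42 (2006).
\bibitem{LD2} J.-W. Lee, G. E. Dullerud, Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems, SIAM J. Control Optim. 45 (2006).
\bibitem{AJPR} A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani, Joint spectral radius and path-complete graph Lyapunov functions, SIAM J. Control Optim. 52 (2014).
\bibitem{PEDJ} M. Philippe, R. Essick, G. Dullerud, R. Jungers, Extremal storage functions and minimal realizations of discrete-time linear switching systems, arXiv:1609.05779 (2016).
\bibitem{Jungers} R. Jungers, The Joint Spectral Radius: Theory and Applications, Springer, 2009.
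\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, Discriminants, Resultants, and Multidimensional Determinants, Birkh\"auser, 1994.
\bibitem{Milnor} J. Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. 15 (1964).
\bibitem{AKCF} M. Abate, C. Klett, S. Coogan, E. Feron, Lyapunov differential equation hierarchy and polynomial Lyapunov functions for switched linear systems, arXiv:1906.04810 (2019).
\bibitem{Koz} V. Kozyakin, The Berger--Wang formula for the Markovian joint spectral radius, Linear Algebra Appl. 448 (2014).
\bibitem{AS} T. Ando, M.-H. Shih, Simultaneous contractibility, SIAM J. Matrix Anal. Appl. 19 (1998).
\bibitem{AJconv} A. A. Ahmadi, R. M. Jungers, SOS-convex Lyapunov functions and stability of difference inclusions, arXiv:1803.02070 (2018).
\bibitem{LW} J. C. Lagarias, Y. Wang, The finiteness conjecture for the generalized spectral radius of a set of matrices, Linear Algebra Appl. 214 (1995).
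\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).
\end{thebibliography}

\end{document}
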